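\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tS}{\widetilde\Sigma}
\newcommand{\Ti}{\operatorname{Ti}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Optimal convexity range for the free LSI on the circle]
{The optimal convexity range for the free logarithmic Sobolev inequality on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hiai, Petz and Ueda proved free logarithmic Sobolev and transportation cost inequalities on the unit circle for potentials $Q$ such that $Q(e^{it})-\frac\rho2t^2$ is convex with $\rho>-1/2$. We prove the logarithmic Sobolev inequality for all $\rho>-1/\log4$, with an explicit constant that is at most $3/4$ of theirs in their range. In terms of $b=1+\rho\log4$, the best constants valid for all such $Q$ have the exact orders $b^{-1/2}\log(2/b)$ for the logarithmic Sobolev inequality and $b^{-1/2}$ for the transportation cost inequality. At $\rho=-1/\log4$ we obtain weaker inequalities with sharp exponents. For every smaller $\rho$, each of the two inequalities fails for some smooth potential.
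\end{abstract}

\maketitle

\section*{Introduction}

A logarithmic Sobolev inequality (LSI) bounds relative entropy by relative Fisher information, and a transportation cost inequality (TCI) bounds the squared Wasserstein distance by relative entropy. By the work of D.~Bakry and M.~Emery \cite{BE} and of F.~Otto and C.~Villani \cite{OV}, both follow from a positive lower bound on curvature. Their free analogs on $\bR$ go back to D.~Voiculescu and Ph.~Biane; see \cite{Bi,BV}, and \cite{LP} for proofs by mass transport.

The unit circle $\bT$ was treated by F.~Hiai, D.~Petz and Y.~Ueda \cite{HPU}. For a potential $Q$ on $\bT$, let $\mu_Q$ be the equilibrium measure, $\tS_Q$ the relative free entropy and $F_Q$ the relative free Fisher information, and let $W$ be the Wasserstein distance. The definitions are recalled in \S1. Theorems 3.3 and 5.1 of \cite{HPU} state that if $Q(e^{it})-\frac\rho2t^2$ is convex on $\bR$ with $\rho>-1/2$, then
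$$
\tS_Q(\mu)\le\frac1{1+2\rho}F_Q(\mu),\qquad
W(\mu,\mu_Q)^2\le\frac2{1+2\rho}\tS_Q(\mu)
$$
for all probability measures $\mu$, with $Q$ assumed to be $C^1$ in the first inequality. Periodicity forces $\rho\le0$, and the number $1/2$ comes from the Ricci curvature of $\mathrm{SU}(n)$.

Hiai and Petz \cite{HP} gave a second proof of this TCI. I.~Popescu \cite{Po2} derived both inequalities by mass transport, strengthened the distance in the TCI, added an HWI inequality, and pointed out that the constants are not optimal for $Q\equiv0$. His LSI, TCI and HWI inequality also assume $\rho>-1/2$. He observed, however, that for a $C^3$ potential with $Q''\ge\rho>-1/\log4=-0.721\ldots$, the density of $\mu_Q$ is bounded below by
$$
b:=1+\rho\log4
$$
(see \cite[Corollary 2]{Po2}). Inequalities of other forms, for instance with the $L^1$ Wasserstein distance, are known without convexity \cite{MM,Po1,Po2}. To our knowledge, no free LSI with a constant depending only on $\rho$ has been given for $\rho\le-1/2$.

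Our first aim is to extend the free LSI to its full range. In \S3 we prove, under the same convexity assumption but for every $\rho>-1/\log4$, that
$$
\tS_Q(\mu)\le\frac3{4b}\max\Bigl\{1,\frac1{4b}\Bigr\}F_Q(\mu)
\qquad\text{and}\qquad
\tS_Q(\mu)\le C\,\frac{\log(2/b)}{\sqrt b}\,F_Q(\mu),
$$
where $C$ is an absolute constant. For $\rho>-1/2$ the first constant is at most $3/4$ of the one in \cite{HPU}, and it stays below $2.5$ as $\rho\searrow-1/2$. In \S4 we prove the companion inequality $W(\mu,\mu_Q)^2\le5b^{-1/2}\tS_Q(\mu)$. At the endpoint $\rho=-1/\log4$ the same arguments give
$$
\tS_Q(\mu)\le CF_Q(\mu)^{6/7}\log\Bigl(2+\frac1{F_Q(\mu)}\Bigr),
\qquad
W(\mu,\mu_Q)^2\le C\,\tS_Q(\mu)^{5/6}.
$$

Our second aim, carried out in \S5, is to show that these results are optimal. The orders $b^{-1/2}\log(2/b)$ and $b^{-1/2}$ cannot be lowered for constants that depend only on $\rho$. The two endpoint inequalities are sharp up to the value of $C$, including the logarithm. For each $\rho<-1/\log4$ there is a smooth $Q$ with $Q''\ge\rho$ such that $F_Q$ vanishes at a measure other than $\mu_Q$, and another for which the TCI fails.

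We use complex analysis in place of random matrices and curvature. If $p$ and $q$ are the densities of $\mu$ and $\mu_Q$, then $F_Q(\mu)$ is the variance under $\mu$ of the Hilbert transform of $p-q$. The difficulty is that $p$ may vanish on large sets, so a lower bound on $q$ does not directly help. Our key estimate, Proposition \ref{P-key}, allows the weight $p$ to be replaced by $q$ at the cost of an absolute constant. It combines three ingredients: the cubic identity behind Voiculescu's formula for free Fisher information \cite{V}, a subharmonic function argument in the manner of S.~K.~Pichorides \cite{Pi}, and a bound for the Hilbert transform with a logarithmic weight. In the last of these, proved in \S2, the constant must be smaller than $3$, and we obtain $14/5$.

The final \S6 contains some remarks, and two elementary inequalities are checked in the Appendix.

\section{Preliminaries}

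This section fixes the notation and collects the facts on equilibrium measures and Poisson kernels that are used later.

\subsection{Notations}
We identify $\bT$ with $\bR/2\pi\mathbf{Z}$ through $z=e^{it}$, and usually take $t\in[-\pi,\pi]$. The set of probability measures on $\bT$ is $\cM(\bT)$. Densities, convolutions, the norms $\|\cdot\|_p$ and integrals written as $\int g$ refer to $dm=dt/2\pi$. We put $\hat\mu(n)=\int e^{-int}d\mu$ and $g_\pm=\max\{\pm g,0\}$. The letter $C$ denotes positive absolute constants, which may change from line to line.

The Hilbert transform $H$ is the Fourier multiplier $-i\operatorname{sgn}n$. It is antisymmetric on $L^2$ and bounded on $L^3$. For real $u\in L^3$, the function $u+iHu$ belongs to the Hardy space $\cH^3$. We identify each $f\in\cH^3$ with its holomorphic extension to the disk. Polynomials are dense in $\cH^3$, and $f(r\,\cdot)\to f$ in $L^3$ as $r\nearrow1$; see \cite{Ko}.

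The logarithmic kernel
$$
k(t):=-\log\sin^2(t/2)\ge0
$$
lies in every $L^p$ with $p<\infty$. Its Fourier coefficients are $\hat k(0)=\log4$ and $\hat k(n)=1/|n|$ for $n\ne0$. In the variable $x=\tan(t/2)$ we have
\begin{equation}\label{stereo}
dm=\frac{dx}{\pi(1+x^2)},\qquad k=\log(1+x^{-2}).
\end{equation}

\subsection{Relative free entropy and free Fisher information}
We follow the conventions of \cite{HPU}. Let $Q$ be a real continuous function on $\bT$. The energy
$$
E_Q(\mu):=-\iint\log|z-z'|\,d\mu(z)\,d\mu(z')+\int Q\,d\mu
$$
has a unique minimizer $\mu_Q\in\cM(\bT)$ (see \cite[Theorem I.1.3]{ST}), and the {\it relative free entropy} is $\tS_Q(\mu):=E_Q(\mu)-E_Q(\mu_Q)$. For Lipschitz $Q$ the {\it relative free Fisher information} is
$$
F_Q(\mu):=\int(Hp-Q')^2\,d\mu-\Bigl(\int Q'\,d\mu\Bigr)^2
$$
if $\mu$ has a density $p\in L^3$, and $+\infty$ otherwise. Here $Q'=dQ/dt$. The {\it Wasserstein distance} is given by
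$$
W(\mu,\nu)^2:=\inf_\gamma\iint\tfrac12d(s,t)^2\,d\gamma(s,t),
$$
where $d$ is the angular distance and $\gamma$ runs over the couplings of $\mu$ and $\nu$.

\begin{lemma}\label{L-fourier}
Let $q\in L^2$ be a probability density and $Q=-k*q+\mathrm{const}$. Then $Q'=Hq$, $\mu_Q=q\,dm$, and
\begin{equation}\label{entropy}
\tS_Q(\mu)=\sum_{n\ge1}\frac{|\hat\mu(n)-\hat q(n)|^2}{n},\qquad\mu\in\cM(\bT).
\end{equation}
\end{lemma}

\begin{proof}
We have $\hat Q(n)=-\hat q(n)/|n|$ for $n\ne0$. Hence $Q'=Hq$, and the Fourier series of $Q$ converges absolutely. The first term of $E_Q(\mu)$ equals $\sum_{n\ge1}|\hat\mu(n)|^2/n\in[0,\infty]$; see \cite[Lemma 1]{Po2}. Completing the square shows that $E_Q(\mu)$ differs from the right-hand side of \eqref{entropy} by a constant.
\end{proof}

\subsection{Equilibrium measures of semiconvex potentials}
For $\rho\le0$ let $\cQ_\rho$ be the set of real functions $Q$ on $\bT$ such that $Q(t)-\frac\rho2t^2$ is convex on $\bR$. These functions are Lipschitz. Throughout the paper,
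$$
\rho_*:=-\frac1{\log4},\qquad a:=-\rho,\qquad b:=1+\rho\log4 .
$$
The next lemma refines the bound $q\ge b$ of \cite[Corollary 2]{Po2}.

\begin{lemma}\label{L-eq}
Let $\rho_*\le\rho\le0$. The elements of $\cQ_\rho$ are exactly the functions $Q=-k*q+\mathrm{const}$, where
\begin{equation}\label{density}
q=b+a\,k*\sigma,\qquad\sigma\in\cM(\bT).
\end{equation}
Here $q$ is a probability density in $L^3$, and $|Q'|\le\pi$ a.e. Put
$$
\alpha:=b+\tfrac a2(1-|\hat\sigma(1)|),\qquad
\beta:=b+\tfrac a2(1+|\hat\sigma(1)|),
$$
so that $b\le\alpha\le\beta\le1$. If $\hat\sigma(1)\le0$, then for $|t|\le\pi$
\begin{equation}\label{lower}
q(t)\ge\alpha\cos^2\frac t2+\beta\sin^2\frac t2\ge\frac13\sin^2\frac t2\ge\frac{t^2}{30}.
\end{equation}
\end{lemma}

\begin{proof}
Convexity means that the distribution $Q''+a$, which has mean $a$, is nonnegative. Equivalently, $-n^2\hat Q(n)=a\hat\sigma(n)$ for all $n\ne0$ and some $\sigma\in\cM(\bT)$. This is the stated representation, and $\int q=b+a\log4=1$. Moreover $Q'$ is the convolution of $a\sigma$ with the function equal to $\pi-t$ on $(0,2\pi)$, so $|Q'|\le\pi a\le\pi$.

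Since $k(t)\ge\cos^2(t/2)$, we have $q(t)\ge b+\frac a2(1-|\hat\sigma(1)|\cos t)$ when $\hat\sigma(1)\le0$. This is the first inequality in \eqref{lower}. The others follow from $\beta\ge b+a/2\ge1/(2\log4)>1/3$ and $|\sin(t/2)|\ge|t|/\pi$.
\end{proof}

All the inequalities we study are invariant under rotations. We shall therefore always assume $\hat\sigma(1)\le0$.

\subsection{Poisson weights}
For $0<\eps\le1$ set
$$
w_\eps(t):=\eps^2\cos^2(t/2)+\sin^2(t/2).
$$
Then $\eps/w_\eps$ is the Poisson kernel $P_r$ with $r=(1-\eps)/(1+\eps)$. By \eqref{lower},
\begin{equation}\label{wsplit}
w_\eps\le2\eps^2\quad\text{for }|t|\le\eps,\qquad
\eps^2\le w_\eps\le Cq\quad\text{for }\eps\le|t|\le\pi .
\end{equation}

\begin{lemma}\label{L-poisson}
Let $0<\eps\le1$ and let $g\in L^2$ be real.
\begin{itemize}
\item[(i)] $\displaystyle\sum_{n\ge1}\frac{|\hat g(n)|^2}n\le\frac{\log(1+1/\eps)}\eps\int w_\eps g^2$.
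\item[(ii)] If $g$ is continuous and $\int g/w_\eps=0$, then
$\displaystyle\int\frac{g^2}{w_\eps}\le\frac2\eps\sum_{n\ge1}n|\hat g(n)|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use Schur's test. Since
$2g(s)g(t)\le g(s)^2\frac{w_\eps(s)}{w_\eps(t)}+g(t)^2\frac{w_\eps(t)}{w_\eps(s)}$ and $k\ge0$,
$$
2\sum_{n\ge1}\frac{|\hat g(n)|^2}n\le\int g\,(k*g)\le\frac{\|k*P_r\|_\infty}\eps\int w_\eps g^2 .
$$
Finally, $\|k*P_r\|_\infty=\log4+2\sum_{n\ge1}r^n/n=2\log(1+1/\eps)$.

(ii) Let $\varphi(z)=(z+r)/(1+rz)$, which carries $m$ to $P_r\,dm$. Then $g\circ\varphi$ has mean zero, so
$$
\int g^2P_r=\|g\circ\varphi\|_2^2\le\sum_{n\in\mathbf{Z}}|n|\,|\widehat{g\circ\varphi}(n)|^2=\sum_{n\in\mathbf{Z}}|n|\,|\hat g(n)|^2 .
$$
The last equality is the conformal invariance of the Dirichlet integral of the harmonic extension.
\end{proof}

\section{A weighted inequality for the Hilbert transform}

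In this section we compare conjugate functions in the norm $\|g\|_k:=(\int k|g|^2)^{1/2}$. Because $k$ has a double zero at $t=\pi$, the comparison needs a correction by a multiple of
$$
h(t):=\tan(t/2).
$$
By \eqref{stereo} and $\int_\bR\log(1+x^{-2})\,dx=2\pi$, this function satisfies
\begin{equation}\label{hfacts}
kh^2\le1,\qquad\|h\|_k^2=2-\log4 .
\end{equation}
We also need the following lemma, which is proved in the Appendix. We write $\Ti(s):=\int_0^s\xi^{-1}\arctan\xi\,d\xi$.

\begin{lemma}\label{L-elem}
For all $s>0$,
$$
\Ti(s)\le\Bigl(\frac\pi4+\frac1s\Bigr)\log(1+s^2),\qquad
\arctan s\le\Bigl(\frac14+\frac1s\Bigr)\log(1+s^2).
$$
\end{lemma}

\begin{prop}\label{P-weight}
Let $f=u+iv\in\cH^3$, where $u,v$ are real and $f(0)=-ic$ with $c\in\bR$. Then
\begin{align}
\|u+ch\|_k^2&\le\tfrac{14}5\|v\|_k^2,\label{weight1}\\
\|u\|_k^2&\le3\|v\|_k^2+3(1-\log2)c^2.\label{weight2}
\end{align}
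\end{prop}

\begin{proof}
Since $k\in L^3$, we may assume that $f$ is a polynomial. If $g$ is holomorphic near the closed disk and $g(0)=0$, then $\hat k(n)=1/|n|$ gives
\begin{equation}\label{radial}
\|\Re g\|_k^2-\|\Im g\|_k^2=\Re\int kg^2=\Re\int_0^1g(\tau)^2\,\frac{d\tau}\tau,
\end{equation}
where the last integral runs along the radius $[0,1]$ of the disk.

Write $f=f_1+f_2$, where $f_1=u_1+iv_1$ has real Taylor coefficients and $f_2=u_2+iv_2$ has purely imaginary ones. Thus $f_1(0)=0$ and $f_2(0)=-ic$. As functions of $t$, $u_1$ and $v_2$ are even, while $v_1$ and $u_2$ are odd.

We first treat $f_2$. For $0<r<1$ the function $g(z)=f_2(z)+ic\frac{1-rz}{1+rz}$ vanishes at $0$ and is purely imaginary on $[0,1]$. By \eqref{radial}, $\|\Re g\|_k\le\|\Im g\|_k$. On $\bT$ we have $i\frac{1-rz}{1+rz}\to h$ a.e.\ as $r\nearrow1$, and $\bigl|\frac{1-rz}{1+rz}\bigr|^2\le4(1+h^2)$ because $|1+rz|\ge|1+z|/2$. Dominated convergence yields
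\begin{equation}\label{oddpart}
\|u_2+ch\|_k\le\|v_2\|_k .
\end{equation}

We next treat $f_1$. Put $x=\tan(t/2)$ and $y=(1-\tau)/(1+\tau)$, so that $d\tau/\tau=-2\,dy/(1-y^2)$. The conjugate Poisson formula reads
$$
f_1(\tau)=\int\frac{2\tau\sin t}{1-2\tau\cos t+\tau^2}\,v_1\,dm=(1-y^2)\int\frac{x}{x^2+y^2}\,v_1\,dm .
$$
Partial fractions and \eqref{stereo} give
$$
(1-y^2)\int\frac{|x|\,dm}{x^2+y^2}=\frac2\pi\log\frac1y,\qquad
(1-y^2)\int\frac{x^2\,dm}{x^2+y^2}=1-y .
$$
The Cauchy--Schwarz inequality with the auxiliary weight $\frac58+|x|$ therefore shows that
$$
f_1(\tau)^2\le(1-y^2)\Bigl(\frac5{4\pi}\log\frac1y+1-y\Bigr)
\int\frac{|x|}{x^2+y^2}\,\frac{v_1^2}{\frac58+|x|}\,dm .
$$
Integrating in $\tau$, we obtain
$$
\int_0^1f_1(\tau)^2\,\frac{d\tau}\tau\le\int\frac{K(|x|)}{\frac58+|x|}\,v_1^2\,dm,
$$
where, for $x>0$,
\begin{align*}
K(x)&:=\int_0^1\Bigl(\frac5{2\pi}\log\frac1y+2-2y\Bigr)\frac{x\,dy}{x^2+y^2}\\
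&=\frac5{2\pi}\Ti\Bigl(\frac1x\Bigr)+2\arctan\frac1x-x\log(1+x^{-2}).
\end{align*}
By Lemma \ref{L-elem} and $\frac5{2\pi}<\frac45$,
$$
K(x)\le\Bigl(\frac98+\Bigl(1+\frac5{2\pi}\Bigr)x\Bigr)\log(1+x^{-2})
\le\frac95\Bigl(\frac58+x\Bigr)\log(1+x^{-2}).
$$
Hence \eqref{radial} with $g=f_1$ gives
\begin{equation}\label{evenpart}
\|u_1\|_k^2\le\tfrac{14}5\|v_1\|_k^2 .
\end{equation}

Even and odd functions are orthogonal in $L^2(k\,dm)$, so \eqref{oddpart} and \eqref{evenpart} imply \eqref{weight1}. By \eqref{oddpart} we also have
$$
\|u_2\|_k^2\le(\|v_2\|_k+|c|\,\|h\|_k)^2\le3\|v_2\|_k^2+\tfrac32c^2\|h\|_k^2 .
$$
Together with \eqref{hfacts} and \eqref{evenpart}, this gives \eqref{weight2}.
\end{proof}

By rotation, the proposition remains true when $k$ and $h$ are replaced by the translates $k_s:=k(\cdot-s)$ and $h_s:=h(\cdot-s)$.

\section{Free LSI for measures on $\bT$}

In this section we prove the main theorem. Let $\rho_*\le\rho\le0$ and $Q\in\cQ_\rho$, with $q$ and $\sigma$ as in Lemma \ref{L-eq}. For a measure $\mu\in\cM(\bT)$ with density $p\in L^3$ we put
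$$
u:=p-q,\qquad c:=\int pHu,\qquad v:=Hu-c,\qquad f:=u+iv .
$$
Then $f\in\cH^3$ and $f(0)=-ic$. Since $Q'=Hq$ and $\int pHp=\int qHq=0$, we have
\begin{equation}\label{cformula}
c=-\int Q'p=-\int Q'u,\qquad\text{so}\qquad|c|\le\pi\|u\|_1=2\pi\|u_+\|_1 .
\end{equation}
In particular, $F_Q(\mu)$ is the variance of $Hu$ under $\mu$. We shall compare the two finite quantities
$$
F:=F_Q(\mu)=\int pv^2,\qquad A:=\int qv^2 .
$$
We begin with two lemmas.

\begin{lemma}\label{L-cubic}
One has
$$
F=A+\frac13\int u^3,\qquad\int u_+^3\le3F,\qquad bc^2\le F .
$$
\end{lemma}

\begin{proof}
The identity follows from $F=A+\int uv^2$ and $\int(u^3-3uv^2)=\Re\bigl(f(0)^3\bigr)=0$.

The continuous function $G(x+iy):=x_+y^2-\frac13x_+^3$ is subharmonic in the plane, because its distributional Laplacian is the measure $y^2\,\delta_0(dx)\,dy$. Hence $G(f+\lambda)$ is subharmonic in the disk for $0\le\lambda\le b$. Apply the sub-mean value inequality on circles of radius $r$ and let $r\nearrow1$, using convergence in $L^3$. Since $(u+\lambda)_+\le p$, we get
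$$
\lambda c^2-\frac{\lambda^3}3\le\int(u+\lambda)_+v^2-\frac13\int(u+\lambda)_+^3\le F-\frac13\int(u+\lambda)_+^3 .
$$
The choice $\lambda=0$ gives the second assertion. The choice $\lambda=b$ gives the third, because $\int(u+b)_+^3\ge b^3$ by Jensen's inequality.
\end{proof}

The bound $bc^2\le F$ degenerates as $b\searrow0$. The next one does not.

\begin{lemma}\label{L-mean}
One has $|c|^7\le CFA^2$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{cscale}
|c|\le C\bigl(\eps^{2/3}F^{1/3}+\eps^{-1/2}A^{1/2}\bigr)\quad\text{for all }\eps>0 .
\end{equation}
The lemma follows by taking $\eps=A^{3/7}F^{-2/7}$, or by letting $\eps$ tend to $0$ or $\infty$ if $AF=0$.

For $\eps\ge1$ the claim follows from \eqref{cformula} and Lemma \ref{L-cubic}. Let $\eps<1$, choose $\theta\in\{-1,1\}$ with $\theta c=-|c|$, and set
$$
\zeta(z):=\frac i\eps\,\frac{1-z}{1+z},\qquad
\Phi(z):=\frac{2i}{\zeta(z)+\theta+i}.
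$$
As $\Im\zeta>0$ in the disk, $\Phi$ is bounded and holomorphic there. Also $\Im\Phi(0)=\theta\eta$, where $\eta=2/(1+(1+1/\eps)^2)\le2/5$. On $\bT$ we have $\zeta=\eps^{-1}\tan(t/2)$ and $\Phi=\phi+i\psi$, where
$$
\phi=\frac2{(\zeta+\theta)^2+1}\ge0,\qquad
\psi-\theta=-\frac{\theta\zeta^2}{(\zeta+\theta)^2+1}.
$$
By \eqref{stereo}, $dm\le\eps\,d\zeta/\pi$ and $dm/\sin^2(t/2)=d\zeta/(\pi\eps\zeta^2)$. With \eqref{lower} this gives
$$
\|\phi\|_{3/2}\le C\eps^{2/3},\qquad\int\frac{(\psi-\theta)^2}q\le\frac C\eps .
$$
The real part of the identity $\int f\Phi=f(0)\Phi(0)$ is $\int u\phi-\int v\psi=\theta\eta c$. Since $\int v=-c$, it follows that
$$
(1-\eta)|c|=\int u\phi-\int v(\psi-\theta)
\le\|u_+\|_3\|\phi\|_{3/2}+A^{1/2}\Bigl(\int\frac{(\psi-\theta)^2}q\Bigr)^{1/2}.
$$
Now \eqref{cscale} follows from Lemma \ref{L-cubic}.
\end{proof}

We can now replace the weight $p$ by $q$, uniformly down to $\rho=\rho_*$.

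\begin{prop}\label{P-key}
One has $A+\|u\|_3^3+\|v\|_3^3\le CF$.
\end{prop}

\begin{proof}
For a.e.\ $t$ define $R(t)\ge0$ by
$$
R(t)^2:=b\,u(t)^2+a\int k_s(t)\bigl(u(t)+c\,h_s(t)\bigr)^2\,d\sigma(s).
$$
We have $\|u\|_2\le\|v\|_2$. Integrating the rotated form of \eqref{weight1} against $\sigma$ and using \eqref{density}, we find
\begin{equation}\label{Rint}
\int R^2\le\frac{14}5A .
\end{equation}
For fixed $t$, the measure $a\,k_s(t)\,d\sigma(s)$ together with one extra atom of mass $b$ has total mass $q(t)$. The triangle inequality in its $L^2$ space, with $a\,k_sh_s^2\le1$, gives
\begin{equation}\label{Rpoint}
\sqrt q\,|u|\le R+|c| .
\end{equation}
Since $p\ge0$, we also have $u_-\le q$. Using $\min\{q,Xq^{-1/2}\}\le X^{2/3}$ for $X\ge0$, we obtain
$$
u_-\le\min\{q,Rq^{-1/2}\}+\min\{q,|c|q^{-1/2}\}
\le R^{2/3}+\min\{|c|^{2/3},|c|q^{-1/2}\}.
$$
By \eqref{lower}, the integral of the cube of the last term is at most
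$$
C\int_\bR\min\{c^2,|c|^3|t|^{-3}\}\,dt\le C|c|^{7/3}.
$$
Minkowski's inequality, \eqref{Rint} and Lemma \ref{L-mean} now yield
\begin{equation}\label{uminus}
\|u_-\|_3\le\Bigl(\frac{14}5A\Bigr)^{1/3}+CF^{1/9}A^{2/9}.
\end{equation}
On the other hand, $A\le F+\frac13\|u_-\|_3^3$ by Lemma \ref{L-cubic}. Therefore
$$
A^{1/3}\le F^{1/3}+\Bigl(\frac{14}{15}\Bigr)^{1/3}A^{1/3}+CF^{1/9}A^{2/9}.
$$
As $A<\infty$ and $14/15<1$, Young's inequality gives $A\le CF$. Then $\|u\|_3^3\le CF$ by \eqref{uminus} and Lemma \ref{L-cubic}. Finally, $\|v\|_3\le\|Hu\|_3+|c|\le C\|u\|_3$.
\end{proof}

\begin{thm}\label{T-LSI}
Let $Q$ be a real function on $\bT$ such that $Q(t)-\frac\rho2t^2$ is convex on $\bR$, where $-1/\log4\le\rho\le0$, and let $b=1+\rho\log4$. Let $\mu\in\cM(\bT)$. If $b>0$, then
\begin{align}
\tS_Q(\mu)&\le\frac3{4b}\max\Bigl\{1,\frac1{4b}\Bigr\}F_Q(\mu),\label{LSI1}\\
\tS_Q(\mu)&\le C\,\frac{\log(2/b)}{\sqrt b}\,F_Q(\mu).\label{LSI2}
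\end{align}
For all $b\ge0$,
\begin{equation}\label{LSI3}
\tS_Q(\mu)\le CF_Q(\mu)^{6/7}\log\Bigl(2+\frac1{F_Q(\mu)}\Bigr),
\end{equation}
where the right-hand side is read as $0$ if $F_Q(\mu)=0$.
\end{thm}

If $\rho>-1/2$, then $b>1-\log2>1/4$ and $b\ge1+2\rho$. The constant in \eqref{LSI1} is then $3/(4b)$, which is at most $3/4$ of the constant in \cite[Theorem 3.3]{HPU}. For $Q\equiv0$ the value $3/4$ can also be read off from Voiculescu's formula $F_0(\mu)=\frac13(\int p^3-1)$ in \cite{V}.

\begin{proof}[Proof of Theorem \ref{T-LSI}]
We may assume that $\mu$ has a density $p\in L^3$, since otherwise $F_Q(\mu)=\infty$. By \eqref{entropy},
\begin{equation}\label{L2}
\tS_Q(\mu)=\sum_{n\ge1}\frac{|\hat u(n)|^2}n=\sum_{n\ge1}\frac{|\hat v(n)|^2}n\le\frac12\|u\|_2^2 .
\end{equation}

We have $u^3\ge-qu^2$ and $\|v\|_2^2=\|u\|_2^2+c^2$. Hence Lemma \ref{L-cubic}, \eqref{density} and the rotated form of \eqref{weight2} give
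$$
F\ge\int q\Bigl(v^2-\frac{u^2}3\Bigr)\ge\frac{2b}3\|u\|_2^2+\bigl(b-a(1-\log2)\bigr)c^2
\ge\frac{2b}3\|u\|_2^2+\Bigl(b-\frac14\Bigr)c^2,
$$
because $a(1-\log2)\le(1-\log2)/\log4<1/4$. If $b\ge1/4$, we drop the last term. If $0<b<1/4$, we use $c^2\le F/b$ and get $\frac{2b}3\|u\|_2^2\le F/(4b)$. In both cases \eqref{LSI1} follows from \eqref{L2}.

Next, \eqref{L2} and Lemma \ref{L-poisson}\,(i) give
\begin{equation}\label{master}
\tS_Q(\mu)\le\frac{\log(1+1/\eps)}\eps\int w_\eps v^2,\qquad0<\eps\le1 .
\end{equation}
If $\eps^2\le\alpha$, then $w_\eps\le3q$ by \eqref{lower} and $\beta>1/3$. The integral in \eqref{master} is then at most $CF$ by Proposition \ref{P-key}. The choice $\eps=\sqrt b$ proves \eqref{LSI2}.

For arbitrary $\eps\in(0,1]$, we use \eqref{wsplit}, H\"older's inequality and Proposition \ref{P-key} to get
$$
\int w_\eps v^2\le CA+C\eps^{7/3}\|v\|_3^2\le C\bigl(F+\eps^{7/3}F^{2/3}\bigr).
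$$
If $0<F\le1$, the choice $\eps=F^{1/7}$ in \eqref{master} proves \eqref{LSI3}. If $F=0$ or $F>1$, then \eqref{LSI3} follows from $\tS_Q(\mu)\le\frac12\|u\|_3^2\le CF^{2/3}$.
\end{proof}

\section{Free TCI for measures on $\bT$}

In this section we prove the corresponding transportation cost inequalities.

\begin{thm}\label{T-TCI}
Let $Q$, $\rho$ and $b$ be as in Theorem \ref{T-LSI}, and let $\mu\in\cM(\bT)$. If $b>0$, then
\begin{equation}\label{TCI1}
W(\mu,\mu_Q)^2\le\frac5{\sqrt b}\,\tS_Q(\mu).
\end{equation}
For all $b\ge0$,
\begin{equation}\label{TCI2}
W(\mu,\mu_Q)^2\le C\,\tS_Q(\mu)^{5/6}.
\end{equation}
\end{thm}

The interest of \eqref{TCI1} lies in its range and in its order in $b$. For $\rho$ close to $0$, the constant of \cite{HPU} is smaller.

We may assume $0<\tS_Q(\mu)<\infty$, so that $\mu$ has no atoms. Lift $\mu$ and $\mu_Q$ to periodic measures on $\bR$, and let $M,N$ be continuous nondecreasing functions with $dM=2\pi\,d\mu$ and $dN=q\,dt$. The additive constant in $M$ is at our disposal. The function $N$ is a homeomorphism of $\bR$, and we put $M^{-1}(y):=\min\{t:M(t)\ge y\}$. Define
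$$
U:=M-N,\qquad S:=M^{-1}\circ N,\qquad\xi(t):=S(t)-t,\qquad D:=\int q\xi^2 .
$$
Both $U$ and $\xi$ are bounded and periodic. The map $S$ is nondecreasing, and modulo $2\pi$ it carries $\mu_Q$ to $\mu$. Hence $2W(\mu,\mu_Q)^2\le D$.

The next lemma is a form of the known comparison between the Wasserstein distance and a weighted $H^{-1}$ norm; see \cite{Pe,BL}, and \cite{Gr} for the uniform measure on the circle.

\begin{lemma}\label{L-transport}
For every choice of the additive constant in $M$, one has $D\le2\int|U\xi|$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of $(t,y)\in\bR^2$ such that $y$ lies strictly between $M(t)$ and $N(t)$. Both $\Omega$ and the function $2|t-M^{-1}(y)|$ are invariant under translation by $(2\pi,2\pi)$. So this function has the same integral over $\Omega\cap\{0\le y<2\pi\}$ as over $\Omega\cap\{0\le t<2\pi\}$.

For a.e.\ $y$, the section of $\Omega$ at height $y$ is an interval with endpoints $M^{-1}(y)$ and $N^{-1}(y)$. Thus the first integral equals $\int_0^{2\pi}(M^{-1}-N^{-1})^2\,dy=2\pi D$. For $(t,y)\in\Omega$, the point $M^{-1}(y)$ lies between $t$ and $S(t)$. Thus the second integral is at most $2\int_0^{2\pi}|U\xi|\,dt$.
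\end{proof}

\begin{proof}[Proof of Theorem \ref{T-TCI}]
Given $0<\eps\le1$, choose the constant in $M$ so that $\int U/w_\eps=0$. Since $in\hat U(n)=\hat\mu(n)-\hat q(n)$, Lemma \ref{L-poisson}\,(ii) and \eqref{entropy} give $\int U^2/w_\eps\le2\tS_Q(\mu)/\eps$. By Lemma \ref{L-transport} and the Cauchy--Schwarz inequality,
\begin{equation}\label{Dmaster}
D^2\le\frac{8\tS_Q(\mu)}\eps\int w_\eps\xi^2 .
\end{equation}

If $\alpha>0$, take $\eps=\sqrt{\alpha/\beta}$. Then $\beta w_\eps\le q$ by \eqref{lower}, and so
\begin{equation}\label{TCIalpha}
W(\mu,\mu_Q)^2\le\frac D2\le\frac4{\sqrt{\alpha\beta}}\,\tS_Q(\mu).
\end{equation}
This implies \eqref{TCI1}, because $\alpha\beta\ge b(a+b)\ge b/\log4$ and $4\sqrt{\log4}<5$.

Since $W^2\le\pi^2/2$, it suffices to prove \eqref{TCI2} when $\eps:=\tS_Q(\mu)^{1/6}\le1$. The monotonicity of $S$ gives
$$
\xi(t-2\eps)-2\eps\le\xi(t)\le\xi(t+2\eps)+2\eps .
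$$
Hence $\int_{|t|\le\eps}\xi^2\le C\int_{\eps\le|t|\le3\eps}\xi^2+C\eps^3$, and \eqref{wsplit} shows that $\int w_\eps\xi^2\le C(D+\eps^5)$. Now \eqref{Dmaster} becomes $D^2\le C\eps^5(D+\eps^5)$, which gives $D\le C\eps^5$.
\end{proof}

\section{Optimality of the range and of the orders}

For $\rho\le0$, let $L(\rho)$ and $T(\rho)$ be the smallest constants such that
$$
\tS_Q(\mu)\le L(\rho)F_Q(\mu),\qquad W(\mu,\mu_Q)^2\le T(\rho)\tS_Q(\mu)
$$
for all $Q\in\cQ_\rho$ and $\mu\in\cM(\bT)$, with the value $+\infty$ if there is no such constant. Let $Q_*\in\cQ_{\rho_*}$ be given by $Q_*(t):=\rho_*t^2/2$ for $|t|\le\pi$. It corresponds to $\sigma=\delta_\pi$ in Lemma \ref{L-eq}, and its equilibrium density is $q_*(t)=-\log_2\cos(t/2)$.

\begin{thm}\label{T-sharp}
{\rm(i)} For $\rho_*<\rho\le0$,
$$
\frac{\log(2/b)}{C\sqrt b}\le L(\rho)\le\frac{C\log(2/b)}{\sqrt b},\qquad
\frac1{C\sqrt b}\le T(\rho)\le\frac5{\sqrt b}.
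$$
The lower bounds remain true if only $C^\infty$ potentials are admitted.

{\rm(ii)} For $Q=Q_*$ there are $\mu_j,\nu_j\in\cM(\bT)$ with $0<F_Q(\mu_j)\to0$ and $0<\tS_Q(\nu_j)\to0$ such that
$$
\tS_Q(\mu_j)\ge\frac1CF_Q(\mu_j)^{6/7}\log\Bigl(2+\frac1{F_Q(\mu_j)}\Bigr),\qquad
W(\nu_j,\mu_Q)^2\ge\frac1C\tS_Q(\nu_j)^{5/6}.
$$
In particular, $L(\rho_*)=T(\rho_*)=+\infty$.

{\rm(iii)} Let $\rho<\rho_*$. There are a $C^\infty$ potential $Q\in\cQ_\rho$ and a measure $\mu$ with $F_Q(\mu)=0<\tS_Q(\mu)$. There is also a $C^\infty$ potential $Q\in\cQ_\rho$ for which $W(\mu,\mu_Q)^2/\tS_Q(\mu)^\gamma$ is unbounded in $\mu$ for every $\gamma>1/2$.
\end{thm}

Parts (i) and (ii) come from two perturbations of $\mu_Q$ near $t=0$, where its density is small.

\begin{lemma}\label{L-examples}
Let $\rho_*\le\rho\le0$ and $0<\eps\le1/8$ with $b\le\eps^2$. Let $Q\in\cQ_\rho$ correspond to an even measure $\sigma$ supported in the arc $[\pi-\eps,\pi+\eps]$. Then there are $\mu,\nu\in\cM(\bT)$ such that
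$$
F_Q(\mu)\le C\eps^7,\quad\tS_Q(\mu)\ge\frac{\eps^6}C\log\frac1\eps,\qquad
\tS_Q(\nu)\le C\eps^6,\quad W(\nu,\mu_Q)^2\ge\frac{\eps^5}C .
$$
\end{lemma}

\begin{proof}
Here $\hat\sigma(1)<0$, so \eqref{lower} applies. With $\eta:=1/30$ it gives $q\ge\eta\eps^2$ for $\eps\le|t|\le\pi$. Since $k$ has a double zero at $\pi$, \eqref{density} also gives
\begin{equation}\label{upper}
q(t)\le C(t^2+\eps^2)\quad\text{for }|t|\le\pi/2 .
\end{equation}

Let $r=(1-\eps)/(1+\eps)$ and
$$
g(z):=-i\eta\eps^3\,\frac{1+re^{i\eps}z}{1-re^{i\eps}z}.
$$
Then $|g|\le\eta\eps^2$. On $\bT$, the function $\Re g$ has mean zero and has the sign of $\sin(t+\eps)$, so it is nonnegative on $[-\eps,\eps]$. Therefore $d\mu:=(q+\Re g)\,dm$ is a probability measure. By \eqref{entropy},
$$
\tS_Q(\mu)=\eta^2\eps^6\sum_{n\ge1}\frac{r^{2n}}n\ge\eta^2\eps^6\log\frac1{4\eps}\ge\frac{\eta^2\eps^6}3\log\frac1\eps .
$$
The function $\Im g=-\eta\eps^3P_r(t+\eps)$ differs from $H(\Re g)$ by a constant, so $F_Q(\mu)$ is its variance under $\mu$. As $\Re g\,(\Im g)^2$ is odd in $t+\eps$, we get
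$$
F_Q(\mu)\le\int(q+\Re g)(\Im g)^2=\eta^2\eps^6\int q(t)P_r(t+\eps)^2\,dm .
$$
We have $P_r(t+\eps)\le C\eps/(t^2+\eps^2)$ for $|t|\le\pi$. By \eqref{upper} and $\int P_r=1$, the region $|t|\le\pi/2$ contributes at most $C\eps$ to the last integral. The remaining region contributes at most $C\eps^2\int q$. Thus $F_Q(\mu)\le C\eps^7$.

Next let $I=[\eps,3\eps]$, $u=\eta\eps^2(\mathbf{1}_{I+2\eps}-\mathbf{1}_I)$ and $d\nu:=(q+u)\,dm$. This is again a probability measure. Since $|\hat u(n)|=2\eta\eps^2\sin^2(n\eps)/(\pi n)$ for $n\ge1$, formula \eqref{entropy} gives $\tS_Q(\nu)\le C\eps^6$. The function $\phi(t)=(\eps-|t-2\eps|)_+$ is $1$-Lipschitz and vanishes outside $I$. For every coupling $\gamma$ of $\mu_Q$ and $\nu$, the Cauchy--Schwarz inequality therefore gives
$$
\frac{\eta\eps^4}{2\pi}=\iint(\phi(s)-\phi(t))\,d\gamma(s,t)
\le\bigl(\mu_Q(I)+\nu(I)\bigr)^{1/2}\Bigl(\iint d(s,t)^2\,d\gamma\Bigr)^{1/2}.
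$$
By \eqref{upper}, $\nu(I)\le\mu_Q(I)\le C\eps^3$. Hence $W(\nu,\mu_Q)^2\ge\eps^5/C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-sharp}]
(i) The upper bounds are \eqref{LSI2} and \eqref{TCI1}. If $b\le1/64$, the lower bounds follow from Lemma \ref{L-examples} with $\eps=\sqrt b$ and a $\sigma$ with a $C^\infty$ density; the potential is then $C^\infty$. If $b>1/64$, it is enough to test with $Q\equiv0$ and one fixed smooth measure $\mu\ne m$.

(ii) Apply Lemma \ref{L-examples} with $b=0$, $\sigma=\delta_\pi$ and $\eps\searrow0$, and use that $x^{6/7}\log(2+1/x)$ is increasing for small $x>0$. The positivity of $F_Q(\mu_j)$ and $\tS_Q(\nu_j)$ follows from \eqref{LSI3} and \eqref{TCI2}.

(iii) The obstruction is a potential well separated from the rest of the support, as in the discussion of non-convex potentials on $\bR$ by Biane and Speicher \cite{BS}. We show that such a well can be created for any $\rho<\rho_*$.

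Let $\Lambda$ be the Fourier multiplier $|n|$, so that $(-k*g)''=\Lambda g$. In particular $\Lambda q_*\ge\rho_*$ as distributions. Fix $\chi\in C_c^\infty((-2,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. For $0<\ell<1$ put $g_\ell(t):=q_*(t)\chi(t/\ell)$. As $q_*$ is smooth on $[-2,2]$ with a double zero at $0$, the functions $g_\ell''$ are uniformly bounded. Their supports shrink to a point, so
$$
\|\Lambda g_\ell\|_\infty\le\sum_n|n|\,|\hat g_\ell(n)|\le C\|g_\ell''\|_2\longrightarrow0
\quad\text{and}\quad\int g_\ell\longrightarrow0\quad\text{as }\ell\searrow0 .
$$
Fix $\rho'\in(\rho,\rho_*)$. For small $\ell$, the probability density $\tilde p=(q_*-g_\ell)/(1-\int g_\ell)$ satisfies $\Lambda\tilde p\ge\rho'$, and it vanishes on $[-\ell,\ell]$. Convolve it with a smooth probability density supported in $[-\ell/2,\ell/2]$. This gives a smooth probability density $p$ with $\Lambda p\ge\rho'$ and $p=0$ on $[-\ell/2,\ell/2]$.

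Let $\psi$ be a smooth probability density supported in $[-\ell/4,\ell/4]$. Put
$$
p_\tau:=(1-\tau)p+\tau\psi,\qquad d\mu_\tau:=p_\tau\,dm,\qquad
\kappa:=\sum_{n\ge1}\frac{|\hat\psi(n)-\hat p(n)|^2}n .
$$
For a sufficiently small $\delta\in(0,1)$, the smooth potentials
$$
Q_1:=-k*p-\delta\psi,\qquad Q_2:=-k*p_\delta
$$
both belong to $\cQ_\rho$.

On the support of $p$ we have $Q_1'=Hp$. Since $\int pHp=0$, it follows that $F_{Q_1}(\mu_0)=0$. On the other hand, Lemma \ref{L-fourier} gives
$$
E_{Q_1}(\mu_\tau)-E_{Q_1}(\mu_0)=\kappa\tau^2-\delta\tau\int\psi^2,
$$
which is negative for small $\tau>0$. Hence $\tS_{Q_1}(\mu_0)>0$.

By the same lemma, $\mu_{Q_2}=\mu_\delta$ and $\tS_{Q_2}(\mu_{\delta+\tau})=\kappa\tau^2$ for $0<\tau<1-\delta$. Every coupling of $\mu_{\delta+\tau}$ and $\mu_\delta$ moves a mass of at least $\tau$ over a distance of at least $\ell/4$. Hence $W(\mu_{\delta+\tau},\mu_{Q_2})^2\ge\tau\ell^2/32$, and letting $\tau\searrow0$ completes the proof.
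\end{proof}

\section{Concluding remarks}

\subsection{The exceptional potential}
The proof of \eqref{LSI2} allows the choice $\eps=\sqrt\alpha$. Thus, whenever $\rho\ge\rho_*$ and $\alpha>0$, the free LSI holds with the constant $C\alpha^{-1/2}\log(2/\alpha)$, and the free TCI holds in the form \eqref{TCIalpha}. Now $\alpha=0$ only if $\rho=\rho_*$ and $\sigma$ is a point mass. Up to rotations and additive constants, $Q_*$ is therefore the only element of $\cQ_{\rho_*}$ for which the linear inequalities fail.

\subsection{The cosine potential}
For $Q(t)=(2/\lambda)\cos t$, a rotation of the example in \cite[\S6.2]{HPU}, the free LSI of \cite{HPU} applies when $\lambda>4$, and Theorem \ref{T-LSI} applies when $\lambda>2\log4$. Our argument in fact covers all $\lambda>2$. In this case $|Q'|\le1$ and
$$
q=\Bigl(1-\frac2\lambda\Bigr)+\frac4\lambda\sin^2\frac t2,
$$
so \eqref{lower} holds with $\alpha=1-2/\lambda$ and $\beta=1+2/\lambda$. We have $\int\sin^2(t/2)\,g^2=0$ whenever $g\in\cH^3$ and $g(0)=0$. The limiting argument used for \eqref{oddpart} then gives $\int\sin^2(t/2)(u+ch_\pi)^2=\int\sin^2(t/2)\,v^2$. So the function defined by $R^2=\alpha u^2+\frac4\lambda\sin^2(t/2)(u+ch_\pi)^2$ satisfies \eqref{Rint}, and it satisfies \eqref{Rpoint} with $\sqrt2|c|$ in place of $|c|$. The remaining steps are unchanged, and they give \eqref{LSI2} with $b$ replaced by $1-2/\lambda$.

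\subsection{Exact constants}
Theorem \ref{T-sharp} determines $L(\rho)$ and $T(\rho)$ for $\rho>\rho_*$ up to absolute factors, and shows that $L(\rho)/T(\rho)$ is of order $\log(2/b)$. We have not determined their exact values, and we do not claim that the numerical constants in \eqref{LSI1} and \eqref{TCI1} are the best ones.

\appendix
\section{Proof of Lemma \ref{L-elem}}

For $s\le\pi/2$, the bound $\log(1+s^2)\ge s^2/(1+s^2/2)$ gives
$$
\Bigl(\frac\pi4+\frac1s\Bigr)\log(1+s^2)\ge s\,\frac{1+\pi s/4}{1+s^2/2}\ge s\ge\Ti(s).
$$
For $s\ge\pi/2$ we have $\log(1+s^2)>1$. The identity $\Ti(s)=\Ti(1/s)+\frac\pi2\log s$, which is checked by differentiation, then gives
$$
\Ti(s)\le\frac1s+\frac\pi4\log(1+s^2)\le\Bigl(\frac1s+\frac\pi4\Bigr)\log(1+s^2).
$$
This proves the first inequality.

The second inequality says that $\Delta(s):=\log(1+s^2)-\frac{4s}{s+4}\arctan s$ is nonnegative. We have $\Delta(0)=0$ and
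$$
\Delta'(s)=\frac{16\,J(s)}{(s+4)^2},\qquad
J(s):=\frac{s(s+2)(s+4)}{8(1+s^2)}-\arctan s .
$$
A further differentiation gives
$$
J'(s)=\frac{s(s-1)(s-3)(s+4)}{8(1+s^2)^2}.
$$
So the minimum of $J$ on $[0,\infty)$ is attained at $0$ or at $3$. Since $J(0)=0$ and $J(3)=\frac{21}{16}-\arctan3>1.31-1.25>0$, we have $J\ge0$, and hence $\Delta\ge0$.\qed

\end{document}
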